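\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[mathcal]{eucal}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ERL}{\mathcal{E}}
\newcommand{\ERS}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\Lmax}{L_{\max}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
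\title{A Theory of Consistent and Separating Convex Surrogates for Structured Prediction with MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logistic loss has two guarantees when the class of highest score is predicted: it is consistent, and it finds a separator whenever a linear model contains one. We study which other task losses admit a convex surrogate with both guarantees. The answer is given by a property of the marginal polytope: a distribution supported on a face must have a Bayes output on that face. This property is necessary for every loss and every feature map. It is sufficient for every symmetric loss that decomposes over the features, with a calibration function independent of the number of outputs. With one score per class it is sufficient for almost every cost matrix, and up to an arbitrarily small error for the others. When it fails, the price for metric losses is at most a factor two in the risk, which is optimal. We derive exact classifications for pairwise graphical models, graph matching and tree metrics. We also prove that a conditional random field with MAP decoding is consistent for some loss if and only if its features form an orbit of a finite reflection group, up to an affine map.
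\end{abstract}

\section{Introduction}

A structured predictor is usually made of two pieces. A learned function $g$ assigns a vector of scores to the input, and a combinatorial routine, such as the Viterbi algorithm or linear assignment, returns the output of highest total score. This second step is called \emph{MAP decoding}. The output is judged by a task loss $L$, whereas $g$ is trained with a convex surrogate $S$.

Two guarantees are commonly asked of $S$. It should be \emph{consistent}: minimizing its risk over all functions should minimize the task risk. It should also be \emph{separating}, or realizable $H$-consistent: if a linear model contains a perfect predictor, then minimizing the surrogate risk over that model should find one. Long and Servedio \cite{long} showed that neither guarantee implies the other (see also \cite{zhangagarwal}). For the 0-1 loss, the multinomial logistic loss has both \cite{kuznetsov}.

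For other losses, the standard convex methods were designed for one guarantee or the other. Conditional random fields (CRFs) \cite{lafferty} and structured SVMs \cite{taskar,tsochantaridis} are separating, but in general inconsistent \cite{nbr19,nrb22,feiluo}. The surrogates of \cite{llw,ciliberto,osokin,mao23} are consistent for general losses, but come with no guarantee of separation. Beijbom et al.\ \cite{beijbom} met the same divide in cost-sensitive boosting, between calibration and a relative of separation that they call \emph{guess-aversion}. One way out is to give up convexity \cite{mcallester,mao24}. The closest positive result for convex surrogates concerns the max-min loss \cite{fathony,duchi}, which satisfies a comparison inequality when $L$ is symmetric and Bayes outputs always have probability bounded away from zero \cite{nbr20}. To our knowledge, it has remained open which losses admit a convex surrogate with both guarantees, even for the Hamming loss on a chain.

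In this paper we answer this question for all symmetric decomposable losses and for almost all cost matrices. The starting point is the framework of Nowak-Vila, Bach and Rudi \cite{nbr19}. There, an affine decomposition of the loss turns the Bayes decision into a partition of the marginal polytope, and the excess surrogate risk is a Bregman divergence between true and predicted moments. That work obtains consistency by adapting the decoding to the surrogate. Here the decoding is fixed, and we use the same geometry to decide whether any surrogate fits it. What matters is how the partition meets the faces of the polytope. We call the relevant condition the \emph{face property} and present it in Sec.~\ref{sec:setting}.

In Sec.~\ref{sec:framework} we show that separation forces a convex surrogate to be monotone along certain cones. In Sec.~\ref{sec:analysis} we deduce that the face property is necessary (Thm.~\ref{th:necessity}), and we prove two converses. For symmetric losses, the face property implies that $L$ itself defines a convex potential, whose surrogate has both guarantees (Thm.~\ref{th:symmetric}). For general cost matrices, we build a surrogate from a Markov chain on the outputs (Thm.~\ref{th:costs}). We then determine what is lost in the worst case over metric losses (Thm.~\ref{th:metric}).

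Finally, Sec.~\ref{sec:existing} treats specific methods and tasks. We classify the CRFs that are consistent for some loss under MAP decoding (Thm.~\ref{th:crf}). For the Hamming loss, we show that both guarantees can be obtained on binary forests and, apart from isolated nodes, on no other pairwise model (Prop.~\ref{prop:graphs}).

\section{Setting}\label{sec:setting}
\subsection{Supervised Learning with MAP Decoding}

Let $\calX$ be an input space and $\calY$ a set of $k\geq2$ outputs. Throughout, a \emph{loss} is a function $L:\calY\times\calY\to\R$ with
\[
L(y,y)=0<L(z,y)\qquad\text{for all }z\neq y,
\]
where $z$ is the prediction and $y$ the label. Its largest value is $\Lmax$. Given a distribution $\rho$ on $\calX\times\calY$, the risk of $f:\calX\to\calY$ is $\ERL(f)=\Expect L(f(X),Y)$, with infimum $\ERL^\star$. For $q\in\Prob(\calY)$ we write
\[
\ell(z,q)=\Expect_{Y\sim q}L(z,Y),\qquad \delta\ell(z,q)=\ell(z,q)-\min_{z'}\ell(z',q),
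\]
and we call $z$ a \emph{Bayes output} of $q$ if $\delta\ell(z,q)=0$.

Outputs are scored through a feature map $\phi:\calY\to\R^r$. We assume that the $\phi(y)$ are distinct vertices of the \emph{marginal polytope} $\calM=\operatorname{hull}(\phi(\calY))$, which is automatic for distinct $0/1$ vectors. MAP decoding is the map
\begin{equation}
d(v)\in\argmax_{z\in\calY}\ \langle v,\phi(z)\rangle,\qquad v\in\R^r.
\end{equation}
All results hold for any fixed rule of breaking ties. We denote by $\calN(y)$ the cone of scores $v$ for which $y$ is a maximizer, and by $\calN^\circ(y)$ the set of those for which it is the only one. The latter is non-empty and dense in the former.

\subsection{Affine Decomposition and Faces of the Marginal Polytope}

We say that $L$ is \emph{decomposable} if it has an affine decomposition \cite{nbr19} over the features,
\begin{equation}\label{eq:decomposition}
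L(z,y)=c(y)-\langle\phi(z),a(y)\rangle
\end{equation}
for some $a:\calY\to\R^r$ and $c:\calY\to\R$. This is the usual condition under which loss-augmented inference is a MAP problem.

Let $\mu(q)=\Expect_{Y\sim q}\phi(Y)$, and let $F(q)\subseteq\calY$ be the set of outputs on the smallest face of $\calM$ containing $\mu(q)$. We also write $F(\mu)$ for $\mu\in\calM$. We will use three elementary facts. The set $F(q)$ contains the support of $q$. An affine function that attains its maximum over $\calM$ at $\mu$ attains it on all of $\phi(F(\mu))$. Finally, there is a score vector whose maximizers are exactly $F(\mu)$.

\begin{definition}[Face property]
The pair $(L,\phi)$ has the \emph{face property} if every $q\in\Prob(\calY)$ has a Bayes output in $F(q)$. It has the \emph{strict face property} if all Bayes outputs of every $q$ lie in $F(q)$. The \emph{face gap} is
\[
\Delta=\sup_{q\in\Prob(\calY)}\ \min_{z\in F(q)}\delta\ell(z,q).
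\]
\end{definition}

The face property holds if and only if $\Delta=0$. When the Bayes outputs depend only on $\mu(q)$, they partition $\calM$ into the calibration sets of \cite{nbr19}. The property then says that each face is covered by the calibration sets of its own vertices.

\begin{example}[Multiclass classification and chains]
With one score per class, $\phi(y)=e_y$, every loss is decomposable and $F(q)$ is the support of $q$. The 0-1 loss has the strict face property. The squared error on $\{1,2,3\}$ does not have the face property, since $2$ is the only Bayes output of the uniform distribution on $\{1,3\}$. For a chain with node and edge indicators, $F(q)$ consists of the sequences that use only transitions of positive probability. For the Hamming loss, the face property then asks that position-wise decoding can always avoid impossible transitions.
\end{example}

\section{Surrogate Framework}\label{sec:framework}
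\subsection{Consistent Surrogates}

A \emph{convex surrogate} is a function $S:\R^r\times\calY\to[0,\infty)$ that is convex in its first argument. The risk of $g:\calX\to\R^r$ is $\ERS(g)=\Expect S(g(X),Y)$, with infimum $\ERS^\star$ over all measurable functions. We set $s(v,q)=\Expect_{Y\sim q}S(v,Y)$ and $\delta s(v,q)=s(v,q)-\inf_{v'}s(v',q)$.

\begin{definition}[Calibration function \cite{osokin,nbr19}]
The calibration function of $S$ under MAP decoding is
\[
\zeta(\varepsilon)=\inf\{\delta s(v,q)\ |\ \delta\ell(d(v),q)\geq\varepsilon,\ v\in\R^r,\ q\in\Prob(\calY)\},
\]
with $\inf\varnothing=\infty$. The surrogate is \emph{consistent} if $\zeta(\varepsilon)>0$ for all $\varepsilon>0$.
\end{definition}

By Jensen's inequality, every convex lower bound $\bar\zeta$ of $\zeta$ satisfies $\bar\zeta(\ERL(d\circ g)-\ERL^\star)\leq\ERS(g)-\ERS^\star$ for all $\rho$ and $g$.

\subsection{Separating Surrogates}

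A \emph{linear model} is a finite-dimensional vector space $\calG$ of functions from $\calX$ to $\R^r$. Equivalently, the score of a pair $(x,z)$ is $\langle\Psi(x)\theta,\phi(z)\rangle$ for a matrix of features $\Psi(x)$ and a parameter $\theta$. The distribution $\rho$ is \emph{separable} by $\calG$ if some $g\in\calG$ satisfies $g(X)\in\calN^\circ(Y)$ almost surely.

\begin{definition}[Separation \cite{long} and guess-aversion \cite{beijbom}]
The surrogate $S$ is \emph{separating} if, for every finite $\calX$, every linear model $\calG$, every $\rho$ separable by $\calG$ and every sequence $g_t\in\calG$,
\[
\ERS(g_t)\to\inf_{g\in\calG}\ERS(g)\quad\Longrightarrow\quad\ERL(d\circ g_t)\to0.
\]
It is \emph{guess-averse} if $S(v,y)<S(0,y)$ whenever $v\in\calN^\circ(y)$.
\end{definition}

Asking for separation only on finite input spaces makes our negative results stronger. The surrogates that we construct satisfy the following standard sufficient condition.

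\begin{lemma}[Margin surrogates]\label{lem:margin}
Call a convex surrogate a \emph{margin surrogate} if
\begin{itemize}
\item[(M1)] there is $c>0$ such that $S(v,y)\geq c$ whenever $d(v)\neq y$, and
\item[(M2)] $S(tv,y)\to0$ as $t\to\infty$ whenever $v\in\calN^\circ(y)$.
\end{itemize}
A margin surrogate is guess-averse and separating. Separation then holds on any input space and for any class $\calG$ closed under positive scaling.
\end{lemma}

CRFs and structured SVMs are margin surrogates. In the other direction, either property constrains the shape of a convex surrogate.

\begin{theorem}[Monotonicity]\label{th:monotone}
If a convex surrogate is separating or guess-averse, then it is \emph{monotone}, meaning that
\begin{equation}\label{eq:monotone}
S(v+w,y)\leq S(v,y)\qquad\text{for all }y\in\calY,\ v\in\R^r,\ w\in\calN(y).
\end{equation}
\end{theorem}

Both statements are proved in Appendix~\ref{app:separating}.

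\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Summary.} Inference is a single MAP call on the learned scores. Consistency concerns noisy labels and a rich model, and separation concerns noiseless labels and a restricted model. Through \eqref{eq:monotone}, the second requirement constrains $S$ at every score vector, and so it can conflict with the first.
\end{tcolorbox}

\section{Theoretical Analysis}\label{sec:analysis}

We first show that the face property is necessary, and then construct surrogates when it holds. The proofs omitted here are in Appendixes~\ref{app:symmetric} to~\ref{app:metric}.

\subsection{Necessity of the Face Property}

\begin{theorem}[The face gap is unavoidable]\label{th:necessity}
Let $L$ and $\phi$ be arbitrary, and let $S$ be a monotone convex surrogate. For every $q\in\Prob(\calY)$ there is a sequence $v_t$ with
\[
\delta s(v_t,q)\to0\qquad\text{and}\qquad d(v_t)\in F(q)\ \text{ for all }t.
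\]
Hence $\zeta(\varepsilon)=0$ for all $\varepsilon<\Delta$, and $S$ can be consistent only if the face property holds.
\end{theorem}
\begin{proof}
Let $w$ be a score vector whose maximizers are exactly $F(q)$. Then $w\in\calN(y)$ for every $y$ in the support of $q$, so $s(v+\tau w,q)\leq s(v,q)$ for all $v$ and all $\tau\geq0$. For fixed $v$ and large $\tau$, all maximizers of $v+\tau w$ lie in $F(q)$. Apply this to each term of a minimizing sequence of $s(\cdot,q)$.
\end{proof}

\begin{remark}[On distributions with full support]
Excluding the boundary does not restore a uniform guarantee. Let $u$ be uniform and $q'=(1-\eta)q+\eta u$. As $S\geq0$, we have $\delta s(v,q')\leq\delta s(v,q)+\eta s(v,u)$. Letting $\eta\to0$ for each $v_t$ shows that $\zeta$ vanishes below $\Delta$ even if its infimum is restricted to distributions with full support.
\end{remark}

\subsection{Characterization for Symmetric Losses}

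Let $L$ be symmetric and decomposable. For independent $Y\sim q$ and $Y'\sim q'$, the value $\Expect L(Y,Y')$ depends only on $\mu(q)$ and $\mu(q')$. Identifying $y$ with $\phi(y)$, this extends $L$ to a symmetric function on $\calM\times\calM$ that is affine in each argument. Consider the potential $h(\mu)=-\frac12L(\mu,\mu)$ and the surrogate
\begin{equation}\label{eq:rao}
S_L(v,y)=\max_{\mu\in\calM}\Big\{\langle v,\mu-\phi(y)\rangle+\tfrac12L(\mu,\mu)\Big\}.
\end{equation}
It is convex, non-negative and monotone by construction. The quantity $L(\mu,\mu)$ is Rao's quadratic entropy \cite{rao}. When $h$ is convex, $S_L$ is its Fenchel-Young loss \cite{blondel20}. It is the sparsemax loss \cite{martins} for the 0-1 loss, and the SparseMAP loss \cite{niculae} for the Hamming loss. For a general symmetric loss $h$ is not convex, and the main step is the following implication.

\begin{lemma}[The face property implies convexity]\label{lem:convex}
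If $L$ is symmetric and decomposable and the face property holds, then $h$ is convex.
\end{lemma}

\begin{theorem}[Characterization for symmetric losses]\label{th:symmetric}
Let $L$ be symmetric and decomposable. The following are equivalent:
\begin{itemize}
\item[(a)] some convex surrogate is consistent and separating;
\item[(b)] some convex surrogate is consistent and guess-averse;
\item[(c)] $(L,\phi)$ has the face property;
\item[(d)] $S_L$ is consistent.
\end{itemize}
In this case $S_L$ is a margin surrogate, $L(d(v),y)\leq4S_L(v,y)$ for all $v$ and $y$, and
\begin{equation}\label{eq:zeta}
\zeta(\varepsilon)\geq\frac{\varepsilon^2}{4\Lmax}.
\end{equation}
\end{theorem}

Thus one explicit surrogate succeeds whenever any convex surrogate does, and its calibration bound depends on neither $k$ nor $r$. As in \cite{nbr19}, the proof compares the excess surrogate risk with a Bregman divergence $D_h(\mu(q),\widehat\mu)$, where $\widehat\mu$ attains the maximum in \eqref{eq:rao}. The calibrated decodings of \cite{nbr19,blondel19} compute $\widehat\mu$ and then take one of its Bayes outputs. Under the face property, $d(v)$ is already such an output, so $\widehat\mu$ is needed only for training.

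\subsection{Characterization for General Cost Matrices}

We now take $\phi(y)=e_y$ and drop symmetry. The face property says that an output is never needed when it has probability zero. By the minimax theorem, it can then be replaced by a fixed mixture of the other outputs.

\begin{definition}[Dominating chain]
A \emph{dominating chain} for $L$ is an irreducible Markov chain on $\calY$, with transition probabilities $\pi_j(z)$ and $\pi_j(j)=0$, such that
\begin{equation}\label{eq:domination}
\sum_z\pi_j(z)L(z,y)\leq L(j,y)\qquad\text{for all }y\neq j.
\end{equation}
\end{definition}

Given such a chain, with stationary distribution $m$, define
\begin{equation}\label{eq:lambda}
\lambda_z(w)=\frac1k+\sum_{j\neq z}m_j\pi_j(z)(w_z-w_j),\qquad
A_{jy}=m_j\Big(L(j,y)-\sum_z\pi_j(z)L(z,y)\Big).
\end{equation}
Among the vectors $w\in\R^k$ with $w\geq v$ and $\lambda(w)\geq0$ there is a coordinate-wise smallest one, which we denote by $\bar v$. It is found by a linear program. The surrogate is
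\begin{equation}\label{eq:chain}
S_\pi(v,y)=\frac1k\sum_zL(z,y)+\sum_{j\neq y}A_{jy}\,(\bar v_j-v_y).
\end{equation}
The map $v\mapsto\bar v$ is a least superharmonic majorant, as in optimal stopping, and its existence is a classical fact about polyhedra with a least element \cite{cottle}.

\begin{theorem}[Characterization for cost matrices]\label{th:costs}
Let $\phi(y)=e_y$ and let $L$ be any loss.
\begin{itemize}
\item[(1)] If $L$ has a dominating chain, then $S_\pi$ is a convex margin surrogate and $\zeta(\varepsilon)\geq\varepsilon/k$. Under the strict face property a dominating chain exists.
\item[(2)] Under the face property, for every $\eta>0$ there is a convex margin surrogate with $\zeta(\varepsilon)\geq(\varepsilon-\eta)/k$.
\item[(3)] The losses that have the face property but not the strict one form a Lebesgue-null set. For every loss outside this set, statements (a), (b) and (c) of Thm.~\ref{th:symmetric} are equivalent.
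\end{itemize}
\end{theorem}

Together with Thm.~\ref{th:necessity}, part (2) gives a dichotomy for every cost matrix: the asymptotic error of convex separating surrogates can be made arbitrarily small if and only if $\Delta=0$. The hypotheses of Thms.~\ref{th:symmetric} and~\ref{th:costs} cannot both be removed.

\begin{proposition}[Asymmetric losses with structured scores]\label{prop:counter}
There is a decomposable loss with $k=24$ and $r=4$ that has the strict face property and for which no monotone convex surrogate is consistent.
\end{proposition}

\begin{remark}[What is not covered]
We give no characterization for asymmetric losses with general features, where the face property is necessary but not sufficient. We also do not know whether $\eta=0$ is possible in part (2) for the asymmetric matrices that have no dominating chain.
\end{remark}

\subsection{The Price of Separation for Metric Losses}

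When the face property fails, one can still ask for an approximation of the optimal risk. Consider the max-min surrogate \cite{fathony,duchi,nbr20},
\[
S_{\mathrm{mm}}(v,y)=\max_{\mu\in\calM}\Big\{\langle v,\mu-\phi(y)\rangle+\min_zL(z,\mu)\Big\}.
\]

\begin{theorem}[The optimal factor is two]\label{th:metric}
\leavevmode
\begin{itemize}
\item[(1)] If $L$ is a decomposable metric, then $S_{\mathrm{mm}}$ is a margin surrogate, and for all $\rho$ and $g$,
\[
\ERL(d\circ g)\leq2\,\ERL^\star+2\,(\ERS(g)-\ERS^\star).
\]
\item[(2)] For every $\eta>0$ there are a decomposable metric and a distribution $q$ such that every monotone convex surrogate has a sequence $v_t$ with $\delta s(v_t,q)\to0$ and
\[
\ell(d(v_t),q)\geq(2-\eta)\min_z\ell(z,q)>0.
\]
One can take the Hamming loss on permutations, with permutation matrices as features.
\end{itemize}
\end{theorem}

Part (1) is a short consequence of the triangle inequality. Part (2) shows that no other convex separating surrogate improves its constant.

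\section{Analysis of Existing Methods and Tasks}\label{sec:existing}

The proofs for this section are in Appendixes~\ref{app:crf} and~\ref{app:specific}.

\subsection{Conditional Random Fields}

The CRF surrogate is $S(v,y)=\log\sum_{y'}\exp\langle v,\phi(y')\rangle-\langle v,\phi(y)\rangle$. It is remarked in \cite{nbr19} that MAP decoding does not in general calibrate it to any loss, although it does so in multiclass classification. The next result identifies all the exceptions. The loss is not assumed to be symmetric or decomposable.

\begin{theorem}[Classification of consistent CRFs]\label{th:crf}
The CRF surrogate is consistent for some loss if and only if, after an invertible affine change of coordinates on the affine hull of $\calM$, the set $\phi(\calY)$ is an orbit of a finite group generated by orthogonal reflections. In such coordinates it is consistent for $L(z,y)=\|\phi(z)-\phi(y)\|_2^2$, with $\zeta(\varepsilon)\geq\varepsilon^2/(32R^4)$, where $R$ is the common norm of the $\phi(y)$.
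\end{theorem}

These orbits include the simplex (multiclass classification), the cube (independent labels), the hypersimplex (subsets of fixed size) and the permutahedron (rankings with the Spearman loss). The proof attaches a reflection to each edge of $\calM$, a device familiar from the theory of Coxeter matroids \cite{borovik}.

\subsection{Specific Problems}

\paragraph{Sequence labeling and graphical models.} Here $\calY$ is the set of labelings of a simple graph in which each node takes at least two values. The features are the indicators of the values at each node and of the pairs of values at each edge. The Hamming loss is the fraction of wrongly labeled nodes.

\begin{proposition}[Pairwise models]\label{prop:graphs}
\leavevmode
\begin{itemize}
\item[(1)] The Hamming loss has a consistent and separating convex surrogate if and only if the graph is a forest and every non-isolated node is binary.
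\item[(2)] On a chain of even length with $n+1\geq3$ letters, $\Delta\geq\frac14(1-\frac1n)$.
\item[(3)] The CRF is consistent for some loss if and only if every node has degree at most one.
\end{itemize}
\end{proposition}

On a binary chain with at least three nodes, the CRF with Viterbi decoding is therefore consistent for no loss, while SparseMAP with Viterbi decoding is consistent for the Hamming loss. With three letters and even length, every convex separating surrogate has a minimizing sequence with excess Hamming risk at least $1/8$.

\paragraph{Graph matching.} Here $\calY$ is the set of permutations of $m$ elements, $\phi(y)$ is the permutation matrix of $y$, and MAP decoding is linear assignment.

\begin{proposition}[Matchings]\label{prop:matching}
The Hamming loss on permutations has a consistent and separating convex surrogate if and only if $m\leq4$.
\end{proposition}

\paragraph{Hierarchical classification and ordinal regression.} Here there is one score per class. Fei and Luo \cite{feiluo} proved that the structured SVM with argmax decoding is consistent for a tree metric exactly when the tree is a path. The negative half of their result holds for every convex separating surrogate.

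\begin{proposition}[Trees and orders]\label{prop:trees}
For the metric on the nodes of a positively weighted tree, a consistent and separating convex surrogate exists if and only if the tree is a path. One exists for every ultrametric, and for every loss $\alpha(z-y)_++\beta(y-z)_+$ on $\{1,\ldots,k\}$ with $\alpha,\beta>0$.
\end{proposition}

\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{Separating Surrogates}
\item[\textbf{B.}] \emph{Symmetric Losses}
\item[\textbf{C.}] \emph{Asymmetric Losses}
\item[\textbf{D.}] \emph{Metric Losses}
\item[\textbf{E.}] \emph{Conditional Random Fields}
\item[\textbf{F.}] \emph{Specific Problems}
\end{itemize}

\section{Separating Surrogates}\label{app:separating}

A finite convex function on $\R^r$ is continuous. We will also use the following implication:
\begin{equation}\label{eq:recession}
\sup_{t\geq0}S(tw,y)<\infty\quad\Longrightarrow\quad S(v+w,y)\leq S(v,y)\ \text{ for all }v.
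\end{equation}
To prove it, let $t\to\infty$ in $S((1-\frac1t)v+w,y)\leq(1-\frac1t)S(v,y)+\frac1tS(tw,y)$.

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $v\in\calN^\circ(y)$ and $f(t)=S(tv,y)$. The function $f$ is convex and tends to zero at $+\infty$, so it is non-increasing. The origin is a limit of points of $\calN^\circ(z)$ with $z\neq y$, so $f(0)\geq c$ by (M1). If $f(1)=f(0)$, convexity would give $f\geq c$ on $[1,\infty)$. Hence $f(1)<f(0)$, which is guess-aversion.

If $g\in\calG$ separates $\rho$, then $S(tg(X),Y)\to0$ almost surely, and it is at most $S(0,Y)$. By dominated convergence, $\inf_\calG\ERS=0$. Separation follows, because (M1) gives $\ERL(d\circ g')\leq\Lmax\ERS(g')/c$ for all $g'$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:monotone}]
By \eqref{eq:recession} and continuity, it is enough to show that $f(t)=S(tw,y)$ is bounded on $[0,\infty)$ for each $w\in\calN^\circ(y)$. This is immediate if $S$ is guess-averse. Suppose that $S$ is separating and that $f$ is unbounded on $[0,\infty)$, so that $f(t)\to\infty$ as $t\to\infty$. Note that $d(tw)\neq y$ for all $t<0$.

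First take a single input with label $y$, and the model $\R w$. Separation gives $\inf_{t<0}f(t)>\inf_tf(t)$, and the same holds with $t\leq0$ by continuity. Hence the minimizers of $f$ form an interval $[a,b]$ with $0<a\leq b<\infty$. In particular $f$ is coercive. Let $f^\star$ be its minimum.

Next take three inputs, all with label $y$, with probabilities $\frac{1-\eta}2,\frac{1-\eta}2,\eta$. For $K=2b/a$, consider the model
\[
g_\theta(x_1)=\theta_1w,\qquad g_\theta(x_2)=\theta_2w,\qquad g_\theta(x_3)=(\theta_1-K\theta_2)w,\qquad\theta\in\R^2.
\]
The parameter $(K+1,1)$ separates this distribution. The open set $U=\{\theta_1<K\theta_2\}$ contains $[a,b]^2$. By coercivity, there is $\kappa>0$ such that $f(\theta_1)+f(\theta_2)\geq2f^\star+2\kappa$ outside $U$. The surrogate risk is therefore at least $f^\star+(1-\eta)\kappa$ outside $U$, while at $\theta=(a,a)$ it equals $f^\star+\eta(f(a-Ka)-f^\star)$. For small $\eta>0$ the second value is smaller. Every minimizing sequence then lies eventually in $U$, where $x_3$ is wrongly decoded. This contradicts separation.
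\end{proof}

\section{Symmetric Losses}\label{app:symmetric}

As $L$ is symmetric and affine in each argument, the formula
\[
B(\mu-\nu,\mu'-\nu')=-L(\mu,\mu')+L(\mu,\nu')+L(\nu,\mu')-L(\nu,\nu')
\]
defines a symmetric bilinear form on the linear span of $\calM-\calM$. It is the Hessian of $h$. The Bregman divergence of $h$ is
\begin{equation}\label{eq:bregman}
D_h(\mu,\nu)=h(\mu)-h(\nu)+L(\mu,\nu)-L(\nu,\nu)=\tfrac12B(\mu-\nu,\mu-\nu),
\end{equation}
and in particular $D_h(\phi(z),\phi(z'))=L(z,z')$.

\subsection{Convexity of the Potential}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $(\mu,\nu)$ minimize $B(\mu-\nu,\mu-\nu)$ over $\calM\times\calM$. Consider the affine function $G(u)=L(u,\mu)-L(u,\nu)$, which satisfies $G(u)-G(u')=-B(u-u',\mu-\nu)$. The first-order conditions in $\mu$ and in $\nu$ read
\[
B(u-\mu,\mu-\nu)\geq0,\qquad B(u-\nu,\mu-\nu)\leq0\qquad\text{for all }u\in\calM.
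\]
They say that $G$ attains its maximum over $\calM$ at $\mu$ and its minimum at $\nu$. Thus $G$ equals $G(\mu)$ on $F(\mu)$, and it equals $G(\nu)$ on $F(\nu)$.

By the face property, $\mu$ has a Bayes output $z\in F(\mu)$ and $\nu$ has a Bayes output $z'\in F(\nu)$. Then
\[
B(\mu-\nu,\mu-\nu)=G(z')-G(z)=\big[L(z',\mu)-L(z,\mu)\big]+\big[L(z,\nu)-L(z',\nu)\big]\geq0.
\]
So the quadratic form is non-negative on $\calM-\calM$, which is a neighborhood of the origin in its span. Hence $B$ is positive semi-definite.
\end{proof}

\subsection{Lower Bound on the Calibration Function}

\begin{proof}[Proof of Thm.~\ref{th:symmetric}]
Statements (a) and (b) imply (c) by Thms.~\ref{th:monotone} and~\ref{th:necessity}. Statement (d) implies (c) because $S_L$ is monotone. Assume (c), so that $B$ is positive semi-definite. By Lemma~\ref{lem:margin}, it remains to prove the last sentence of the theorem.

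Fix $v$ and $q$, and write $\mu=\mu(q)$ and $\widehat z=d(v)$. Let $\widehat\mu$ attain the maximum in \eqref{eq:rao}; this choice does not depend on $y$. By first-order optimality, the affine function
\[
N(u)=\langle v,u\rangle+L(u,\widehat\mu)
\]
attains its maximum over $\calM$ at $\widehat\mu$.

\emph{Bregman representation.} We have $s(v,q)=\max_{u\in\calM}\{\langle v,u-\mu\rangle-h(u)\}\geq-h(\mu)$. As $h$ is convex, equality holds when $v$ is the gradient of $h$ at $\mu$. With \eqref{eq:bregman}, this gives
\begin{equation}\label{eq:excess}
\delta s(v,q)=\langle v,\widehat\mu-\mu\rangle-h(\widehat\mu)+h(\mu)=D_h(\mu,\widehat\mu)+N(\widehat\mu)-N(\mu)\geq D_h(\mu,\widehat\mu).
\end{equation}

\emph{The MAP output is a Bayes output of $\widehat\mu$.} The score of $z$ is the sum of $N(\phi(z))$ and $-L(z,\widehat\mu)$. Every $z\in F(\widehat\mu)$ maximizes the first term, and by the face property one of them also maximizes the second. Every maximizer of the sum must then maximize both terms. Hence $\widehat z$ minimizes $L(\cdot,\widehat\mu)$.

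\emph{Calibration.} Let $z^\star$ be a Bayes output of $q$. Using $L(\widehat z,\widehat\mu)\leq L(z^\star,\widehat\mu)$ and the Cauchy-Schwarz inequality for $B$,
\begin{align*}
\delta\ell(\widehat z,q)&\leq L(\widehat z,\mu)-L(z^\star,\mu)-L(\widehat z,\widehat\mu)+L(z^\star,\widehat\mu)\\
&=-B\big(\phi(\widehat z)-\phi(z^\star),\mu-\widehat\mu\big)\leq\sqrt{2L(\widehat z,z^\star)}\,\sqrt{2D_h(\mu,\widehat\mu)}.
\end{align*}
By \eqref{eq:excess} we obtain $\delta\ell(\widehat z,q)^2\leq4L(\widehat z,z^\star)\,\delta s(v,q)$, which proves \eqref{eq:zeta}.

\emph{Margin conditions.} When $q$ is the point mass at $y$, we have $z^\star=y$ and $\delta s(v,q)=S_L(v,y)$. The last inequality then gives $L(\widehat z,y)\leq4S_L(v,y)$, and (M1) follows. Now let $v\in\calN^\circ(y)$, and let $\gamma>0$ be the gap between its two largest scores. For every $q'\in\Prob(\calY)$,
\begin{equation}\label{eq:gap}
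\langle tv,\mu(q')-\phi(y)\rangle\leq-t\gamma\,(1-q'(y)),
\end{equation}
while $\frac12L(\mu(q'),\mu(q'))\leq\Lmax(1-q'(y))$. Hence $S_L(tv,y)=0$ for $t\geq\Lmax/\gamma$, which gives (M2).
\end{proof}

\section{Asymmetric Losses}\label{app:asymmetric}
\subsection{One Score per Class}

\begin{lemma}[Least majorant]\label{lem:majorant}
For every $v\in\R^k$, the set $\{w\ |\ w\geq v,\ \lambda(w)\geq0\}$ has a least element $\bar v$. Each coordinate of $\bar v$ is convex in $v$. Moreover, $\lambda(\bar v)$ is a probability vector and $\lambda_{d(v)}(\bar v)\geq1/k$.
\end{lemma}
\begin{proof}
The set $\calK=\{w\ |\ \lambda(w)\geq0\}$ is closed and convex, and it contains the constant vectors. It is stable under coordinate-wise minima: if $w_z\leq w'_z$, then $\lambda_z(w\wedge w')\geq\lambda_z(w)$. The set of $w\in\calK$ with $w\geq v$ contains the constant vector $\max_jv_j$ and is bounded below, so $\sum_jw_j$ has a minimizer on it. By stability under minima, this minimizer is the least element.

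A convex combination of $\bar v$ and $\bar v'$ lies in $\calK$ and is above the same combination of $v$ and $v'$. It is therefore above the least majorant of that combination, which proves convexity.

Stationarity gives
\begin{equation}\label{eq:lambda2}
\lambda_z(w)=\frac1k+m_zw_z-\sum_jm_j\pi_j(z)w_j,
\end{equation}
so $\sum_z\lambda_z(w)=1$ for all $w$. Finally, $v\leq\bar v\leq\max_jv_j$, so $d(v)$ is also a largest coordinate of $\bar v$. The bound $\lambda_{d(v)}(\bar v)\geq1/k$ follows from \eqref{eq:lambda}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:costs}]
\emph{Part (1).} By \eqref{eq:lambda2}, we have $\sum_z\lambda_z(w)L(z,y)=\frac1k\sum_zL(z,y)+\sum_jA_{jy}w_j$. The left side is unchanged when a constant is added to $w$, so $\sum_jA_{jy}=0$. Thus
\begin{equation}\label{eq:mixture}
\sum_z\lambda_z(w)L(z,y)=\frac1k\sum_zL(z,y)+\sum_{j\neq y}A_{jy}(w_j-w_y).
\end{equation}
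By \eqref{eq:domination}, $A_{jy}\geq0$ for $j\neq y$, so $S_\pi$ is convex by Lemma~\ref{lem:majorant}. As $v_y\leq\bar v_y$, identity \eqref{eq:mixture} gives
\begin{equation}\label{eq:above}
S_\pi(v,y)\geq\sum_z\lambda_z(\bar v)L(z,y)\geq\frac1kL(d(v),y).
\end{equation}
This proves non-negativity and (M1).

The kernel of the linear part of $\lambda$ consists of the constant vectors. Indeed, if $w$ is in the kernel and $w_z$ is maximal, then $w_j=w_z$ whenever $\pi_j(z)>0$, and irreducibility spreads this equality to all coordinates. Hence $\lambda$ maps onto the hyperplane of vectors with sum one. For each $z$, choose $w^z$ with $\lambda(w^z)=e_z$. This vector is its own least majorant, so $S_\pi(w^z,y)=L(z,y)$ for all $y$. It follows that $\inf_vs(v,q)\leq\min_z\ell(z,q)$. With \eqref{eq:above}, we get
\[
\delta s(v,q)\geq\sum_z\lambda_z(\bar v)\,\delta\ell(z,q)\geq\frac1k\,\delta\ell(d(v),q).
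\]

For (M2), let $v\in\calN^\circ(y)$, and let $w$ be obtained from $w^y$ by adding the constant that makes $w_y=tv_y$. Then $\lambda(w)=e_y$, and $w\geq tv$ for large $t$. Thus $w$ is above the least majorant of $tv$, and \eqref{eq:mixture} gives $S_\pi(tv,y)\leq L(y,y)=0$.

Now assume the strict face property and fix $j$. For every $q$ with $q(j)=0$ we have $\min_{z\neq j}\ell(z,q)<\ell(j,q)$. By compactness and the minimax theorem, some distribution $\pi_j$ on $\calY\setminus\{j\}$ satisfies all the inequalities \eqref{eq:domination} strictly. After a small perturbation, $\pi_j(z)>0$ for all $z\neq j$. The resulting chain is irreducible.

\emph{Part (2).} Let $L'(z,y)=L(z,y)+\eta\,1(z\neq y)$, so that $\ell'(z,q)=\ell(z,q)+\eta(1-q(z))$. A Bayes output for $L$ in the support of $q$ is strictly better for $L'$ than every output outside the support. So $L'$ has the strict face property. Apply part (1) to $L'$, and use $\delta\ell\leq\delta\ell'+\eta$.

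\emph{Part (3).} The set in question is semi-algebraic, hence measurable. By the proof of part (2), it meets each line parallel to the 0-1 loss matrix in at most one point, so it is null by Fubini's theorem. The equivalence follows from part (1), Lemma~\ref{lem:margin}, and Thms.~\ref{th:monotone} and~\ref{th:necessity}.
\end{proof}

\subsection{Structured Scores}

\begin{proof}[Proof of Prop.~\ref{prop:counter}]
\emph{Construction.} Let $u(\theta)\in\R^2$ be the unit vector at an angle of $\theta$ degrees. Take a hexagon with vertices $p_0,\ldots,p_5$ whose normal cone $C_i$ at $p_i$ is centered at $u(60i)$, with opening $100$ degrees for even $i$ and $20$ degrees for odd $i$. It is obtained from six tangents to the unit circle. For $\sigma=\pm1$, define two vectors in the interior of $C_i$ by
\[
(b_{i,\sigma},n_{i,\sigma})=
\begin{cases}
\big(u(60i+48\sigma),\ u(60i-48\sigma)\big)&\text{if $i$ is even},\\
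\big(u(60i),\ |\cos96^\circ|\,u(60i)\big)&\text{if $i$ is odd}.
\end{cases}
\]
The matrix $\sum_{i,\sigma}n_{i,\sigma}b_{i,\sigma}^\top$ commutes with the rotation by $120$ degrees and with the reflection in the horizontal axis, so it is a multiple of the identity. Its trace is $6\cos96^\circ+6|\cos96^\circ|=0$, so it vanishes.

The outputs are the pairs $y=(i,\xi)$ with $\xi\in\{-1,1\}^2$. Set
\[
\phi(y)=(p_i,\xi),\qquad a_y=(b_{i,\xi_1\xi_2},\xi),\qquad n_y=(n_{i,\xi_1\xi_2},0),
\]
and $L(z,y)=\langle\phi(y)-\phi(z),a_y\rangle$. As $a_y\in\calN^\circ(y)$, this is a decomposable loss. The vectors $a_y$ span $\R^4$. By the preceding computation and the symmetry $\xi\mapsto-\xi$,
\begin{equation}\label{eq:certificate}
\sum_ya_y=0,\qquad\sum_yn_ya_y^\top=0.
\end{equation}
The polytope $\calM$ is the product of the hexagon and a square, and Bayes outputs are computed separately in the two factors. A coordinate of $\xi$ that is constant under $q$ keeps its value in every Bayes output. The cones $C_i$ and $C_i\cup C_{i+1}$ are convex, so a mixture of vectors $b_{i,\sigma}$ from a vertex or an edge of the hexagon stays in the interior of the corresponding cone. This proves the strict face property.

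\emph{Impossibility.} Let $S$ be convex, monotone and consistent, and let $q$ be uniform. Suppose that $s(\cdot,q)$ is bounded on the ray spanned by some $w\neq0$. Then so is each $S(\cdot,y)$. Choose an output $y$ that does not maximize $w$. By \eqref{eq:recession}, a minimizing sequence of $S(\cdot,y)$ can be moved along $w$ until it is wrongly decoded, which contradicts consistency. So $s(\cdot,q)$ is unbounded on every ray, and it has a minimizer $v$.

Choose subgradients $g_y\in\partial S(v,y)$ with $\sum_yg_y=0$. Suppose that $\sum_yx_yg_y=0$ for some $x\in\R^\calY$. For small $\eta$, the point $v$ then minimizes the surrogate risk under both normalized measures $q\pm\eta x$. By consistency, $d(v)$ maximizes both score vectors $\pm\sum_yx_ya_y$. As $\calM$ is full-dimensional, $\sum_yx_ya_y=0$. Since the $a_y$ span $\R^4$, it follows that $g_y=Ta_y$ for an invertible matrix $T$.

Monotonicity gives $\langle g_y,w\rangle\leq0$ for all $w\in\calN(y)$, a cone that contains $C_i\times\{0\}$. By \eqref{eq:certificate}, $\sum_y\langle g_y,n_y\rangle=0$, so each term vanishes. As $n_{i,\sigma}$ is interior to $C_i$, the first two coordinates of every $g_y$ are zero. This contradicts the invertibility of $T$.
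\end{proof}

\section{Metric Losses}\label{app:metric}

\begin{proof}[Proof of Thm.~\ref{th:metric}]
\emph{Part (1).} By the minimax theorem, for each $v$ there is $\nu\in\calM$ such that
\[
S_{\mathrm{mm}}(v,y)=\max_{y'}\big\{\langle v,\phi(y')-\phi(y)\rangle+L(\nu,y')\big\}.
\]
The choices $y'=y$ and $y'=d(v)$ show that $S_{\mathrm{mm}}(v,y)$ is at least $L(\nu,y)$ and at least $L(\nu,d(v))$. By the triangle inequality, $L(d(v),y)\leq2S_{\mathrm{mm}}(v,y)$. This gives (M1) and $\ERL(d\circ g)\leq2\ERS(g)$. Condition (M2) follows from \eqref{eq:gap} and $\min_zL(z,\mu(q'))\leq\Lmax(1-q'(y))$.

For $v=a(z)$, symmetry and \eqref{eq:decomposition} give $\langle v,\mu-\phi(y)\rangle=L(z,y)-L(z,\mu)$. Thus $S_{\mathrm{mm}}(a(z),y)\leq L(z,y)$. It follows that $\ERS^\star\leq\ERL^\star$, which completes this part.

\emph{Part (2).} Consider permutations of a set made of a point $0$ and $n\geq2$ disjoint blocks of size $n$. The unnormalized Hamming loss is a decomposable metric. Let $\sigma_i$ be a cycle through $0$ and all of block $i$ that fixes the other points, and let $q$ be uniform on $\sigma_1,\ldots,\sigma_n$.

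A permutation in $F(q)$ uses only non-zero entries of $\mu(q)$. In the directed graph of these entries, the only cycles are the $\sigma_i$ and the loops at points other than $0$. Exactly one cycle of a permutation passes through $0$, so $F(q)=\{\sigma_1,\ldots,\sigma_n\}$. Two distinct $\sigma_i$ are at distance $2n+1$, and each is at distance $n+1$ from the identity. Hence
\[
\frac{\min_{z\in F(q)}\ell(z,q)}{\min_z\ell(z,q)}\geq\frac{(n-1)(2n+1)}{n(n+1)},
\]
which tends to $2$. Thm.~\ref{th:necessity} provides the sequence $v_t$.
\end{proof}

\section{Conditional Random Fields}\label{app:crf}

\begin{proof}[Proof of Thm.~\ref{th:crf}]
The surrogate and the set of MAP outputs depend only on differences of scores. We may therefore assume that $\calM$ is full-dimensional, and change affine coordinates freely. The argument does not depend on how ties are broken. Let $p_v(y)\propto\exp\langle v,\phi(y)\rangle$, so that the gradient of $s(\cdot,q)$ at $v$ is $\mu(p_v)-\mu(q)$.

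\emph{Necessity.} Assume consistency for a loss $L$. Let $\phi(z)$ and $\phi(z')$ be the endpoints of an edge of $\calM$, and let $e=\phi(z')-\phi(z)$. The set $W$ of scores whose maximizers are exactly $z$ and $z'$ is a non-empty open subset of $e^\perp$.

Let $v\in W$, and let $q$ satisfy $\mu(q)=\mu(p_v)$, so that $\delta s(v,q)=0$. For small $t>0$, the points $v-te$ and $v+te$ are decoded as $z$ and $z'$. By consistency, both are Bayes outputs of $q$. So the function $L(z,\cdot)-L(z',\cdot)$ has mean zero under every such $q$. As $p_v$ has full support, this function is orthogonal to every $x\in\R^\calY$ with $\sum_yx_y=0$ and $\sum_yx_y\phi(y)=0$. It is therefore equal to $\alpha\circ\phi$ for an affine function $\alpha$, and $\alpha(\phi(z))<0<\alpha(\phi(z'))$.

Taking $q=p_v$ gives $\sum_y\exp\langle v,\phi(y)\rangle\,\alpha(\phi(y))=0$ for all $v\in W$. Two points define the same linear form on $e^\perp$ exactly when they lie on one line parallel to $e$. Exponentials of distinct linear forms are linearly independent on any open set. Hence
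\begin{equation}\label{eq:lines}
\sum_{y:\ \phi(y)\in\Lambda}\alpha(\phi(y))=0\qquad\text{for every line $\Lambda$ parallel to $e$}.
\end{equation}
A line contains at most two vertices of $\calM$. By \eqref{eq:lines}, a vertex that is alone on its line satisfies $\alpha=0$, and two vertices on one line have opposite values of $\alpha$. So the affine reflection
\[
u\longmapsto u-\frac{2\alpha(u)}{\alpha(\phi(z'))-\alpha(\phi(z))}\,e
\]
permutes the vertices and exchanges $\phi(z)$ with $\phi(z')$.

The reflections obtained from all the edges generate a finite group, since an affine map is determined by its action on the vertices. This group fixes the barycenter of the vertices, which we take as the origin. Averaging an inner product over the group makes the generators orthogonal reflections. The graph of a polytope is connected, so the vertices form a single orbit.

\emph{Sufficiency.} Let $\phi(\calY)$ be such an orbit and let $L$ be the squared distance. The Bayes outputs of $q$ are the maximizers of $\langle\mu(q),\phi(\cdot)\rangle$. We call \emph{mirrors} the fixed hyperplanes of the reflections in the group, and \emph{chambers} the components of their complement. We use the fact that a closed chamber meets each orbit exactly once \cite[Sec.~1.12]{humphreys}.

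We claim that $z$ maximizes $\langle u,\phi(\cdot)\rangle$ if and only if no mirror strictly separates $u$ from $\phi(z)$. If some mirror does, reflecting $\phi(z)$ in it increases the inner product. If none does, both points lie in any closed chamber containing their midpoint. For $u'$ interior to this chamber, every maximizer lies in the closed chamber by the first implication, so it equals $\phi(z)$. Letting $u'\to u$ proves the claim.

Let $\widehat\mu=\mu(p_v)$, and let $n$ be normal to a mirror. Pairing each vertex with its reflection shows that $\langle\widehat\mu,n\rangle$ has the same sign as $\langle v,n\rangle$, including when the latter is zero. By the claim, $\widehat z=d(v)$ maximizes $\langle\widehat\mu,\phi(\cdot)\rangle$. MAP decoding is thus an instance of the decoding of \cite{nbr19}, and we conclude as in that work. For a Bayes output $z^\star$ of $q$,
\[
\delta\ell(\widehat z,q)\leq2\langle\phi(z^\star)-\phi(\widehat z),\mu(q)-\widehat\mu\rangle\leq4R\,\|\mu(q)-\widehat\mu\|_2.
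\]
The Hessian of $s(\cdot,q)$ is a covariance matrix of $\phi(Y)$, so its norm is at most $R^2$. One gradient step of size $1/R^2$ then shows that $\delta s(v,q)\geq\|\mu(q)-\widehat\mu\|_2^2/(2R^2)$. The two inequalities give the bound on $\zeta$.
\end{proof}

\section{Specific Problems}\label{app:specific}

Except for the last loss of Prop.~\ref{prop:trees}, the losses below are symmetric and decomposable. By Thm.~\ref{th:symmetric}, the existence of a surrogate is then decided by the face property.

\begin{proof}[Proof of Prop.~\ref{prop:graphs}]
The Bayes outputs for the Hamming loss are the labelings that choose a most likely value at each node.

\emph{Part (1).} Suppose that an edge $\{i,j\}$ has values $0,1$ available at $i$ and $0,1,2$ at $j$. Give probabilities $2/5$, $3/10$, $3/10$ to the pairs $(1,0)$, $(0,1)$, $(0,2)$. Every Bayes output uses the pair $(0,0)$, which has probability zero. So no Bayes output lies in $F(q)$.

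Suppose next that the graph has a cycle $1,\ldots,m$. The function
\[
\sum_{i<m}1(y_i\neq y_{i+1})-1(y_1\neq y_m)
\]
is non-negative and affine in $\phi(y)$, so its zeros form a face. Take $y_3=\cdots=y_m$, and let $q$ be uniform on three labelings with $(y_1,y_2,y_3)$ equal to $(1,0,0)$, $(0,0,1)$ and $(1,1,1)$. All three lie on this face. Every Bayes output has the values $(1,0,1)$, at which the function equals $2$. So the face property fails again.

Finally, let the graph be a forest whose non-isolated nodes are binary. On a forest, $\calM$ is the set of non-negative vectors satisfying the normalization and marginalization equalities \cite[Prop.~4.1]{wainwright}. So $F(q)$ consists of the labelings whose node and edge values all have positive probability. Root each tree and choose a most likely value at the root. Suppose that $z_i$ has been chosen, with probability at least $1/2$, and let $j$ be a child of $i$. If a value at $j$ has probability above $1/2$, it occurs together with $z_i$ with positive probability, and we choose it. Otherwise both values are most likely, and we choose one that occurs together with $z_i$. This builds a Bayes output in $F(q)$.

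\emph{Part (2).} Split the chain into disjoint pairs of consecutive nodes. Let each pair be uniform on the $2n$ values $(0,c)$ and $(c,0)$, with $1\leq c\leq n$. The letter $0$ has probability $1/2$ at each node, and every other letter has probability $1/(2n)$. An output in $F(q)$ has a non-zero letter in each pair, so its excess risk is at least $\frac12(\frac12-\frac1{2n})$.

\emph{Part (3).} If all degrees are at most one, then $\calM$ is affinely a product of simplices. Its vertices form an orbit of a product of symmetric groups, and Thm.~\ref{th:crf} applies.

Otherwise, let $j$ have two neighbors $i$ and $l$, and assume consistency for some loss. Two labelings $z,z'$ that differ only at $j$ span an edge of $\calM$, as they are the only maximizers of a suitable sum of node indicators. Let $e$ and $\alpha$ be as in Appendix~\ref{app:crf}. Two vertices on a line parallel to $e$ differ by $\pm e$, since the features are $0/1$ vectors. Their edge features then show that both agree with $z$ at $i$ and $l$. By \eqref{eq:lines}, $\alpha\circ\phi$ vanishes at every labeling that differs from $z$ at $i$ or at $l$.

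Fix an alternative value at each of $i,j,l$, using $z'_j$ at $j$, and consider the eight labelings obtained from $z$ by switching any subset of these nodes. The alternating sum of $\alpha\circ\phi$ over them is $\alpha(\phi(z))-\alpha(\phi(z'))\neq0$. But $\alpha\circ\phi$ is a sum of terms that each involve at most two nodes, so this alternating sum is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:matching}]
Here $\calM$ is the set of doubly stochastic matrices, $F(\mu)$ is the set of permutations that avoid the zero entries of $\mu$, and the Bayes outputs are the assignments of maximum weight.

Let $m\leq4$, and suppose that a Bayes output uses a zero entry. After permuting rows and columns, it is the identity and $\mu_{11}=0$. Let $t_j=\mu_{1j}+\mu_{j1}$ for $j\geq2$. Comparison with the transposition $(1\,j)$, together with the row and column sums, gives
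\[
t_j\leq\mu_{jj}\leq1-\max(\mu_{1j},\mu_{j1})\leq1-t_j/2.
\]
So $t_j\leq2/3$, while $\sum_{j\geq2}t_j=2$. This forces $m=4$ and equality throughout, that is, $\mu_{1j}=\mu_{j1}=1/3$ and $\mu_{jj}=2/3$. The transposition $(1\,2)$ is then a Bayes output in $F(\mu)$.

For $m\geq5$, let $q$ be uniform on the transpositions $(1\,j)$. As in Appendix~\ref{app:metric}, these are the only elements of $F(q)$. Each makes $3(m-2)/(m-1)>2$ errors on average, while the identity makes exactly $2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:trees}]
On a path, the Bayes outputs are the medians, and some median lies in the support. Suppose that a node has three neighbors, at distances $l_1,l_2,l_3$, and let $q$ be uniform on them. The node has risk $(l_1+l_2+l_3)/3$, and the risk of the $i$-th neighbor is larger by $l_i/3$. So the face property fails.

For an ultrametric, let $z$ be a Bayes output and let $y$ be a point of the support closest to $z$. For every $y'$ in the support, $L(y,y')\leq\max(L(y,z),L(z,y'))=L(z,y')$. So $y$ is also a Bayes output.

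For the last loss, take the simple random walk on the path $1,\ldots,k$. If $1<j<k$ and $y\neq j$, then $L(\cdot,y)$ is affine on $\{j-1,j,j+1\}$, so \eqref{eq:domination} holds with equality. From an endpoint $j$, the only step moves toward every $y\neq j$. The walk is thus a dominating chain, and Thm.~\ref{th:costs} applies.
\end{proof}

\end{document}
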